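# A short proof that dual bounds beat convex envelope bounds for a class of problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dür (2002) proved that the Lagrangean dual bound is strictly better than the convex envelope bound when a strictly concave function is minimized over a compact convex set under smooth, strictly convex constraints. Her theorem assumes that Slater's condition holds, that the envelope bound is not exact, and that the envelope is constant on no interval. We prove it in a few lines by evaluating the dual function at a Lagrange multiplier of the convexified problem. Concavity and differentiability are not needed: lower semicontinuity can replace both.

**Key words:** Lagrangean duality, Convex envelope, Strict convexity

## 1. Introduction

This note compares two lower bounds for the problem

$$
(P)\qquad \min\{f(x) : x\in X,\ h_i(x)\le 0,\ i=1,\dots,m\}.
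$$

Throughout, $X\subset\mathbb R^n$ is compact and convex, the functions $f,h_1,\dots,h_m:X\to\mathbb R$ are lower semicontinuous, and the $h_i$ are convex. The first bound comes from convexifying the objective.

DEFINITION 1. *The convex envelope $\varphi_f$ is the largest convex function on $X$ that nowhere exceeds $f$.*

The *convex envelope bound* is the optimal value $\min(\bar P)$ of

$$
(\bar P)\qquad \min\{\varphi_f(x) : x\in X,\ h_i(x)\le 0,\ i=1,\dots,m\}.
$$

The *dual bound* is the optimal value $\sup(D)$ of

$$
(D)\qquad \sup_{\lambda\in\mathbb R^m_+}\ \min_{x\in X}\Big\{f(x)+\sum_{i=1}^m\lambda_ih_i(x)\Big\}.
$$

Neither bound exceeds $\min(P)$, and under Slater's condition $\sup(D)\ge\min(\bar P)$. Comparisons of this kind go back to Falk (1969), who obtained equality for linear constraints, and to Greenberg (1973). Falk (1974) gave an example in which dual and envelope bounds differ. Dür (2002, Theorem 4) found general conditions for strict inequality, and hers is the only proof of that theorem known to us.

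Her proof first finds a solution of $(\bar P)$ with an active constraint. It linearizes the active constraints and shows, in a separate theorem, that the solution stays optimal. It then applies convex duality to the linearized problem and compares the Lagrangean of that problem with the original one. Complementary slackness, an extreme point argument and a theorem bounding dual solutions complete the proof.

We keep two of her ingredients: convex duality, and a pointwise estimate of the Lagrangean that treats the solution of $(\bar P)$ separately from all other points. The auxiliary problem, both auxiliary theorems and the remaining steps turn out to be unnecessary. Her own example shows the mechanism.

EXAMPLE 2. Let $X=[-2,3]$, $f(x)=-x^2$ and $h_1(x)=x^2-x-2$. Then $\varphi_f(x)=-x-6$, and $(\bar P)$ has the solution $2$, the value $-8$ and the Lagrange multiplier $1/3$. With this multiplier,

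$$
f(x)+\tfrac13h_1(x)+8=(x+2)(3-x)+\tfrac13(x-2)^2 .
$$

The two terms on the right are nonnegative on $X$ and have no common zero. Hence $\sup(D)>-8$.

Section 2 recalls the multiplier rule, and Section 3 shows that the same decomposition proves the whole theorem.

## 2. A classical result on convex duality

We write

$$
L(x,\lambda):=f(x)+\sum_{i=1}^m\lambda_ih_i(x),\qquad \Theta(\lambda):=\min_{x\in X}L(x,\lambda)\qquad(\lambda\in\mathbb R^m_+).
$$

The minimum is attained because $L(\cdot,\lambda)$ is lower semicontinuous and $X$ is compact. *Slater's condition* requires a point $\hat x\in X$ with $h_i(\hat x)<0$ for every $i$.

Our only tool is the textbook multiplier rule for convex programs (see Rockafellar, 1970, Theorem 28.2), on which Dür's proof also relies. We include the usual proof for completeness.

THEOREM 3. *Let $\varphi,h_1,\dots,h_m:X\to\mathbb R$ be convex. Suppose that Slater's condition holds and that $v:=\inf\{\varphi(x):x\in X,\ h_i(x)\le0\text{ for all }i\}$ is finite. Then some $\lambda\in\mathbb R^m_+$, called a Lagrange multiplier, satisfies*

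$$
\varphi(x)+\sum_{i=1}^m\lambda_ih_i(x)\ge v\qquad\text{for all }x\in X.
$$

*Proof.* Consider the vectors $(u_0,\dots,u_m)$ such that, for some $x\in X$, we have $u_0>\varphi(x)-v$ and $u_i>h_i(x)$ for $i=1,\dots,m$. They form a nonempty open convex set that misses the origin. So there is $a\neq0$ with $\langle a,u\rangle\ge0$ on this set. Since each coordinate of $u$ can be increased freely, $a\ge0$. Passing to the limit gives

$$
a_0(\varphi(x)-v)+\sum_{i=1}^m a_ih_i(x)\ge0\qquad\text{for all }x\in X.
$$

If $a_0$ were zero, this would fail at $\hat x$. Take $\lambda_i=a_i/a_0$. □

## 3. Why is the dual bound better?

An *interval* means a line segment with distinct endpoints. Dür states the following theorem for strictly concave $f$ and strictly convex, continuously differentiable $h_i$, all defined on $\mathbb R^n$. Such functions are continuous, so her statement is a special case.

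THEOREM 4. *Let $X\subset\mathbb R^n$ be compact and convex, let $f,h_1,\dots,h_m:X\to\mathbb R$ be lower semicontinuous, and let every $h_i$ be strictly convex. Suppose that Slater's condition holds, that $\min(P)>\min(\bar P)$, and that $\varphi_f$ is constant on no interval in $X$. Then*

$$
\sup(D)>\min(\bar P).
$$

*Proof.* Let $\bar x$ solve $(\bar P)$, put $v:=\varphi_f(\bar x)$, and let $\lambda$ be a Lagrange multiplier of $(\bar P)$. The convex function

$$
\ell:=\varphi_f+\sum_{i=1}^m\lambda_ih_i
$$

satisfies $\ell\ge v$ on $X$, and $\ell(\bar x)\le v$ because $\bar x$ is feasible. So $\bar x$ minimizes $\ell$, with value $v$. A second minimizer would make $\ell$ constant on an interval. This is impossible, since $\ell=\varphi_f$ if $\lambda=0$, and $\ell$ is strictly convex otherwise.

Now write

$$
L(x,\lambda)-v=\big[f(x)-\varphi_f(x)\big]+\big[\ell(x)-v\big]. \tag{1}
$$

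Both brackets are nonnegative on $X$. The second is positive for $x\ne\bar x$. The first is positive for $x=\bar x$, because $f(\bar x)\ge\min(P)>v=\varphi_f(\bar x)$. Thus $L(\cdot,\lambda)>v$ everywhere on $X$, in particular where it attains its minimum. Hence $\sup(D)\ge\Theta(\lambda)>v$. □

Identifying the solution of a convex program as the unique minimizer of its Lagrangean is a standard device (see Rockafellar, 1970, Section 28). Combined with (1), it shows that *every* multiplier of $(\bar P)$ gives a strictly better bound. One evaluation of $\Theta$ therefore suffices, although this evaluation is in general a nonconvex problem.

The hypothesis on intervals enters only when $\lambda=0$. It can therefore be replaced by $\min(\bar P)>\min_X\varphi_f$, which forces $\lambda\ne0$. Dür mentions this variant and an extension to nondifferentiable constraints. The proof above covers both.

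Dür also asks how large the improvement is. Under additional assumptions, (1) gives an estimate. In the setting of the proof, suppose that

- each $h_i-\frac{\mu_i}{2}\|\cdot\|^2$ is convex, where $\|\cdot\|$ is the Euclidean norm, $\mu_i\ge0$ and $\mu:=\sum_i\lambda_i\mu_i>0$;
- $L(\cdot,\lambda)$ has Lipschitz constant $K>0$ on $X$.

Put $\delta:=\min(P)-\min(\bar P)$. For $x\in X$, $r:=\|x-\bar x\|$ and $0<t<1$, we have

$$
v\le\ell\big((1-t)\bar x+tx\big)\le(1-t)v+t\ell(x)-\tfrac{\mu}{2}t(1-t)r^2 .
$$

Subtracting $v$, dividing by $t$ and letting $t\to0$ gives $\ell(x)-v\ge\mu r^2/2$. By (1), $L(x,\lambda)-v\ge\mu r^2/2$ and $L(\bar x,\lambda)-v\ge\delta$. The latter implies $L(x,\lambda)-v\ge\delta-Kr$. Distinguishing $r\le\delta/(2K)$ from $r>\delta/(2K)$, we obtain

$$
\sup(D)-\min(\bar P)\ \ge\ \min\Big\{\frac{\delta}{2},\ \frac{\mu\delta^2}{8K^2}\Big\}.
$$

## Appendix

The notation $\min(\bar P)$, here as in Dür (2002), presupposes that $(\bar P)$ has a solution. We record the standard justification (compare Rockafellar, 1970, Section 17).

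THEOREM 5. *Under the standing assumptions of Section 1, $\varphi_f$ is lower semicontinuous. Consequently, both $(P)$ and $(\bar P)$ have solutions whenever their common feasible set is nonempty.*

*Proof.* After adding a constant, we may assume $f\ge0$. Let $G$ be the convex hull of the graph of $f$. The function $x\mapsto\inf\{s:(x,s)\in G\}$ is a convex minorant of $f$, and by Jensen's inequality it dominates every other one. So it equals $\varphi_f$.

Let $x^k\to x$ in $X$. By Carathéodory's theorem, every point of $G$ is a convex combination of $n+2$ points of the graph. Hence there are convex combinations

$$
x^k=\sum_{j=1}^{n+2}t_j^kx_j^k,\quad x_j^k\in X,\qquad\text{with}\qquad \sum_{j=1}^{n+2}t_j^kf(x_j^k)\le\varphi_f(x^k)+\frac1k .
$$

Pass to a subsequence along which $\varphi_f(x^k)$ tends to its lower limit, $t_j^k\to t_j$ and $x_j^k\to x_j\in X$. Then $x=\sum_jt_jx_j$. Since $f$ is nonnegative and lower semicontinuous,

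$$
\varphi_f(x)\le\sum_jt_jf(x_j)\le\liminf_k\varphi_f(x^k).
$$

Finally, the feasible set is compact, so $f$ and $\varphi_f$ attain their minima on it whenever it is nonempty. □

## References

Dür, M. (2002), A Class of Problems where Dual Bounds Beat Underestimation Bounds. *Journal of Global Optimization*, 22: 49–57.

Falk, J.E. (1969), Lagrange Multipliers and Nonconvex Programs. *SIAM Journal on Control*, 7: 534–545.

Falk, J.E. (1974), Sharper Bounds on Nonconvex Programs. *Operations Research*, 22: 410–413.

Greenberg, H.J. (1973), Bounding Nonconvex Programs by Conjugates. *Operations Research*, 21: 346–348.

Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press, Princeton.
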